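# Nearly Minimax Structure-Aware Policy Identification with a Generative Model: A Two-Way Reduction to Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a generative model are needed to find an $\epsilon$-optimal policy in a discounted Markov decision process (MDP) with $S$ states, horizon $H=1/(1-\gamma)$, and a known structure on the actions of each state. A structure is any class of outcome distributions, indexed by a finite action set, that is closed under post-processing. We show that the minimax sample complexity is $S(\mathsf N+H^3/\epsilon^2)$, up to polylogarithmic factors and a logarithmic factor in the accuracy at which $\mathsf N$ is evaluated. Here $\mathsf N$ is the complexity of a single bandit problem in which variances grow at most linearly with gaps. The upper bound holds for $\epsilon\le1$. The lower bound holds for nontrivial structures when $H\ge2$, $S\ge36\sqrt H$ and $\epsilon/H$ is small.

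As a consequence, any stochastic bandit algorithm for the structure with regret $\tilde O(\sqrt{CT}+CB)$, under unit noise and means bounded by $B$, yields sample complexity $\tilde O(SCH^3/\epsilon^2)$. A best-arm guarantee cannot replace the regret guarantee: we give a structure in which best-arm identification is easy but order $SH^4/\epsilon^2$ samples are necessary.

## 1 Introduction

A basic question in reinforcement learning (RL) is how much a long horizon adds to the difficulty of a bandit problem. With a generative model and $A$ unrelated actions, the answer is known: an $\epsilon$-optimal policy costs $\tilde\Theta(SAH^3/\epsilon^2)$ samples [GMK13; Sid+18; FYY19; ZC26].

Zanette, Kochenderfer and Brunskill [ZKB19] proposed a finer picture. Their bound splits into the cost of estimating the optimal policy, a constant term, and the cost that a bandit algorithm would pay at each state if it knew the optimal value function. Their algorithm samples every action, so it cannot use relations between actions. Much of bandit theory is about exactly such relations, including linearity, sparsity and general parametric forms.

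We ask whether there is a bandit problem that determines the cost of RL under every such structure. The obvious candidate is best-arm identification. Values have range $H$ and actions must be chosen to accuracy $\epsilon/H$, so one best-arm problem per state costs order $H^4/\epsilon^2$. Solving one in every sweep of value iteration, as in [EMM02], costs a further factor $H$. Both overshoot the tabular rate.

The right problem turns out to be best-arm identification under a promise: *the variance of an arm grows at most linearly with its gap*. We prove a reduction in each direction, for every structure on a finite action set that is closed under post-processing.

- For $\epsilon\le1$, a solver for this problem with $\mathsf N$ pulls gives an RL algorithm with $\tilde O(S(\mathsf N+H^3/\epsilon^2))$ expected samples (Theorems 1 and 2).
- For nontrivial structures, $H\ge2$, $S\ge36\sqrt H$ and small $\epsilon/H$, every RL algorithm needs $\Omega(S(\mathsf N+H^3/\epsilon^2))$ samples. Here $\mathsf N$ is evaluated at an accuracy coarser by a logarithmic factor (Theorem 3).

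Under the promise, an arm is expensive to measure only if it is costly to play. This links policy identification, a pure exploration task, to bandit *regret*. The tabular rate extends to every structure with a square-root regret bound, with $A$ replaced by the regret constant (Theorem 4). Without such a bound, the fourth power of the horizon can be necessary even though best arms are easy to find (Theorem 5).

Our guarantees are worst-case over a structure. They do not subsume the instance-dependent bounds of [ZKB19].

## 2 Notation and Preliminaries

An MDP has a state space $\mathcal S$ of size $S$, a finite action set $\mathcal A$ of any size, and a discount factor $\gamma=1-1/H$. A query $(s,a)$ returns an independent outcome $(R,s')$, where $R\in[0,1]$ has mean $r(s,a)$ and $s'\sim p(s,a)$. Policies are stationary and deterministic. We fix an optimal policy $\pi^\star$, and call $\pi$ *$\epsilon$-optimal* if $\|V^\star-V^\pi\|_\infty\le\epsilon$.

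For a starting distribution $\rho$, let $w^{\pi,\rho}_s=\sum_t\gamma^t\Pr(s_t=s)$ and $V(\rho)=\rho^\top V$. For $V\in\mathbb R^S$, define
$$\mathrm{Adv}_V(s,a)=r(s,a)+\gamma p(s,a)^\top V-V(s).$$
The notation $\tilde O$ hides polylogarithmic factors in $S,H,1/\epsilon,1/\delta$ and in its argument. It hides no other dependence on $|\mathcal A|$.

**Definition 1 (Action Structure).** An *experiment* is a family $(\nu_a)_{a\in\mathcal A}$ of distributions on a common standard Borel space. A *structure* $\mathfrak F$ is a nonempty class of experiments that is closed under post-processing: passing the outcome through a Markov kernel that does not depend on $a$ gives another member of $\mathfrak F$. An *$\mathfrak F$-MDP* is an MDP in which the laws of $(R,s')$ at each state form a member of $\mathfrak F$.

Post-processing is Blackwell's garbling [Bla53]. The closure says that the structure constrains how outcomes depend on actions, and leaves the meaning of the outcomes free. For example, one may require all functions $a\mapsto\mathbb E_{\nu_a}f$, with $f$ bounded, to lie in the span of $n$ known features, or of an unknown small subset of them. Different states share no parameters.

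We say that $\mathfrak F$ has *contrast* $\chi>0$ if, in some member, two actions are at total variation distance at least $\chi$. Every structure in which actions can matter has some contrast.

Let $\mathsf{RL}(S,H,\epsilon)$ be the infimum of the worst-case expected number of queries, over algorithms that return an $\epsilon$-optimal policy with probability at least $2/3$ on every $\mathfrak F$-MDP.

We use two standard facts [Kak03; GMK13], proved in Appendix C.

**Lemma 1 (Sum of Advantages).** *For all $V,\pi,\rho$,*
$$V^\pi(\rho)-V(\rho)=\sum_sw_s^{\pi,\rho}\,\mathrm{Adv}_V(s,\pi(s)).$$

**Lemma 2 (Total Variance).** *Let $v^\star(s)$ be the variance of $R+\gamma V^\star(s')$ at $(s,\pi^\star(s))$. Then $\sum_sw_s^{\pi^\star,\rho}v^\star(s)\le2H^2$.*

## 3 Sampling Strategy Given a Value Estimate

### 3.1 Oracle Bandit Problem

To motivate the definition, suppose that $V^\star$ were known. The temporal difference $Y=R+\gamma V^\star(s')-V^\star(s)$ then has nonpositive mean under every action. Replace it by $Y-(\epsilon/H^2)Y^2$. By Lemma 2, the optimal policy loses only $2\epsilon$ in total. In exchange, an action with large variance now has a proportionally negative mean. After scaling payoffs to $[-1,1]$, this suggests the following problem with $\eta$ of order $\epsilon/H^2$.

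**Definition 2 (Gap-Variance Bandit).** Consider a member of $\mathfrak F$ with outcomes in $[-1,1]$, means $\mu(a)$ and second moments $q(a)$. It is an *$(H,\eta)$-instance* if
$$\max_a\mu(a)\ge2\eta\qquad\text{and}\qquad q(a)\le\frac1H\Big(8-\frac{\mu(a)}\eta\Big)\quad\text{for all }a.\tag{1}$$
A *solver* pulls arms adaptively and, on every $(H,\eta)$-instance, returns an arm with $\mu(a)\ge\eta$ with probability at least $c_0=10^{-5}$. We write $\mathsf N(H,\eta)$ for the least $n$ such that some solver always uses at most $n$ pulls.

The small value of $c_0$ is the success probability that our lower bound delivers. The algorithm tests the solver's answers, so any positive constant suffices for the upper bound.

### 3.2 Algorithm Bandit Problem

The algorithm has only an estimate $V\in[0,3H]^S$, under which the promise (1) can fail badly. We restore it by choosing the variance penalty at random and by *thinning*, which answers most pulls with zero. Thinning also makes large advantages cheap to find.

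For $\epsilon\in(0,1]$ and an uncertainty level $u\in(\epsilon/2,H]$, set
$$k=\Big\lceil2\log_2\frac{64H^2}\epsilon\Big\rceil,\quad\eta=\frac{\epsilon}{256kH^2},\quad\tau=H\eta,\quad\lambda_j=4j\tau,\quad d_u=\frac u{256H^2},\quad\kappa=Hd_u.\tag{2}$$
Then $2^k\ge1/(4\eta)$, $\lambda_k=\epsilon/(64H)$ and $d_u\ge\eta$. Let $\ell\ge1$ be a confidence parameter. For an outcome $(R,s')$ at state $s$, define
$$y=\frac{R+\gamma V(s')-V(s)}{6H}\in[-\tfrac12,\tfrac12],\qquad\alpha(a)=\mathbb E_ay,\qquad\beta(a)=\mathbb E_ay^2.$$

**Procedure PROBE$(s,V,u)$**

1. Draw $j$ uniformly from $\{1,\dots,k\}$. Independently select at most one $d\in\{\eta,2\eta,4\eta,\dots\}\cap(0,\frac14]$, each value $d$ with probability $d$. If none is selected, or if $d<d_u$, return nothing.
2. Run a solver with $\mathsf N(H,\eta)$ pulls. When it pulls $a$, with probability $\theta=\eta/d$ query $(s,a)$ and report $y-\lambda_jy^2$. Otherwise report $0$ without a query. Let $\hat a$ be its output.
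3. Draw $\lceil4\ell/(\tau d)\rceil$ fresh samples at $(s,\hat a)$. Return $\hat a$ if the average of $y-\tau y^2$ is at least $3d/4$. Otherwise return nothing.

**Lemma 3 (Probe Lemma).** *Let $h(s,V)$ be the probability that PROBE returns an action.*

*(a) The probability that it returns an action with $\mathrm{Adv}_V(s,\hat a)<2\kappa$ is at most $e^{-\ell}$.*

*(b) Every action $a$ satisfies $\alpha(a)\le\lambda_k\beta(a)+4d_u+8k\,h(s,V)/c_0$.*

*(c) The expected number of queries is at most $(k+1)\big(\eta\,\mathsf N(H,\eta)+4\ell/\tau\big)+1$.*

*Proof.* For $|x|\le\frac12$ we have $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+4x^2$. Apply these with $x=\tau y$. By Chernoff's method, the average $\bar z$ in step 3 satisfies each of
$$\bar z\le\alpha(\hat a)+d/4,\qquad\bar z\ge\alpha(\hat a)-4\tau\beta(\hat a)-d/4\tag{3}$$
with probability at least $1-e^{-\ell}$. Under the first inequality, acceptance implies $\mathrm{Adv}_V(s,\hat a)=6H\alpha(\hat a)\ge3Hd\ge2\kappa$. This proves (a).

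For (b), let $g_j=\max_a\{\alpha(a)-\lambda_j\beta(a)\}$, so that $\frac12\ge g_0\ge\dots\ge g_k$. We may assume $g_k\ge4d_u$, since otherwise (b) is immediate. Some $j\ge1$ has $g_{j-1}\le2g_j$, for otherwise $g_0>2^k\cdot4\eta\ge1$.

Fix this $j$ and the dyadic value $d$ with $2d\le g_j<4d$. Then $d_u\le d\le\frac14$, so step 1 continues with $(j,d)$ with probability $d/k\ge g_k/(4k)$.

The solver sees a post-processing of the experiment at $s$, with outcomes in $[-1,1]$. Its moments satisfy $\mu=\theta(\alpha-\lambda_j\beta)$ and $q\le4\theta\beta$. Hence
$$\max_a\mu(a)=\theta g_j\ge2\eta,\qquad\mu(a)+H\eta\,q(a)\le\theta g_{j-1}\le8\eta,$$
which is (1).

With probability at least $c_0$, the solver therefore returns $\hat a$ with $\alpha(\hat a)-\lambda_j\beta(\hat a)\ge d$. Since $\lambda_j\ge4\tau$, the second inequality in (3) shows that $\hat a$ is accepted with probability at least $\frac12$. Thus $h(s,V)\ge c_0g_k/(8k)$, which gives (b).

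For (c), each of the at most $k+1$ values of $d$ contributes at most $d\,(\theta\mathsf N+4\ell/(\tau d)+1)$, and $\sum d\le\frac12$. ∎

## 4 Algorithm

We call the algorithm TAILOR (*Thinned Action Identification by Localization Of Residuals*). It grows a list $\mathcal L$ of $\tilde O(S)$ state-action pairs. Let $V^{\mathcal L}$ be the optimal value of the MDP restricted to $\mathcal L$. Following the phase structure of [ZKB19], each phase halves a bound $u$ on $\|V^\star-V^{\mathcal L}\|_\infty$.

Within a phase, a cutting-plane method proposes value estimates and an adversarial bandit rule chooses which state to probe. Each successful probe adds a pair to $\mathcal L$ and makes a cut. Many cuts prove that the list has improved. Few cuts prove that the average estimate nearly dominates $V^\star$.

We use two standard tools, stated in Appendix B:

- TABULAR$(\mathcal L)$ returns a near-optimal policy for the restricted MDP and a lower estimate $\underline V$ of $V^{\mathcal L}$.
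- A *center* of a log-concave density is a point of its support such that every closed halfspace containing it has mass at least $1/3$.

Set $\ell=c\ln(2SH/(\epsilon\delta))$ for a large absolute constant $c$, and
$$M=\lfloor20S\ln(1024H)+10\ell\rfloor+1,\qquad T=\Big\lceil\frac{64k(M+S\ell)}{c_0d_u}\Big\rceil.$$

**Algorithm 1 TAILOR**

1. Put one arbitrary action for each state in $\mathcal L$.
2. For $u=H,H/2,H/4,\dots$, while $u>\epsilon/2$: set $D=\mathcal S$, and repeat $D\leftarrow$ REFINE$(D,u)$ until $D$ is empty or $16(\lfloor\log_2S\rfloor+1)$ calls have been made.
3. Return the policy given by TABULAR$(\mathcal L)$.

**Procedure REFINE$(D,u)$**

1. Obtain $\underline V$ from TABULAR$(\mathcal L)$. Set $\Psi\equiv0$, set $\omega_s=1$ for all $s$, and let
$$K=\Big\{W\in\mathbb R^S:\ \underline V\le W\le\underline V+2u,\quad\frac1{|D|}\sum_{s\in D}(W-\underline V)(s)\le\frac u8\Big\}.$$
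2. For $t=1,\dots,T$, let $V_t$ be a center of the density proportional to $e^{-\Psi}$ on $K$. Draw $s$ with probability $P_t(s)=\frac{\omega_s}{2\sum_{x}\omega_{x}}+\frac1{2S}$ and call PROBE$(s,V_t,u)$. If it returns an action $a$, make a *cut*:
   - Add $(s,a)$ to $\mathcal L$ and multiply $\omega_s$ by $\exp\big(1/(2SP_t(s))\big)$.
   - Let $\hat p$ be the empirical law of $\lceil400(u/\kappa)^2\rceil$ fresh next states from $(s,a)$. Add to $\Psi$ the convex function
   $$\psi(W)=\Big(1+\frac{\gamma\hat p^\top(W-V_t)-(W-V_t)(s)}{\kappa}\Big)_+.$$
   - If this is the $M$-th cut of the call, return $D$.
3. Set $U=\frac1T\sum_tV_t$ and return $\{s\in D:U(s)>\underline V(s)+u/4\}$.

A cut lowers the weight of a region without deleting it. This is why $O(H^2)$ samples per cut suffice, although they may be far too few to estimate $p(s,a)$.

**Theorem 1 (TAILOR Is Correct).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. For every structure $\mathfrak F$ and every $\mathfrak F$-MDP, TAILOR returns an $\epsilon$-optimal policy with probability at least $1-\delta$.*

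The proof is in Appendix D.1.

## 5 Sample Complexity Analysis

**Theorem 2 (Sample Complexity of TAILOR).** *In the setting of Theorem 1, the expected number of queries is*
$$\tilde O\left(S\Big[\mathsf N\Big(H,\frac{\epsilon}{256kH^2}\Big)+\frac{H^3}{\epsilon^2}\Big]\right),\qquad k=\Big\lceil2\log_2\frac{64H^2}{\epsilon}\Big\rceil.$$
*In particular, this quantity bounds $\mathsf{RL}(S,H,\epsilon)$.*

*Proof.* There are $\tilde O(1)$ calls to REFINE. Each makes at most $T=\tilde O(S/\eta)$ probes, because $d_u\ge\eta$. By Lemma 3(c), the probes cost $\tilde O(S\mathsf N+S/(\tau\eta))$ queries in expectation, and $1/(\tau\eta)=(256k)^2H^3/\epsilon^2$.

There are $\tilde O(S)$ cuts, each costing $O(H^2)$ queries. Hence $|\mathcal L|=\tilde O(S)$, and every call to TABULAR costs $\tilde O(SH^3/\epsilon^2)$. ∎

The reduction also runs in the other direction, separately for each structure.

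**Theorem 3 (Lower Bound for Every Structure).** *There is an absolute constant $c>0$ with the following property. If $\mathfrak F$ has contrast $\chi$, $H\ge2$, $S\ge36\sqrt H$ and $0<\epsilon\le\chi H/9000$, then*
$$\mathsf{RL}(S,H,\epsilon)\ge c\,S\Big[\mathsf N\Big(H,\frac{640\,\epsilon}{H^2}\Big)+\frac{H^3}{\epsilon^2}\Big].$$

The proof, in Appendix D.2, builds a gambling MDP. Most states hold an independent gap-variance bandit. Its payoff is added to the agent's fortune, and the reward is linear in the fortune. Good arms have small variance, so the optimal policy keeps gambling for order $H$ steps. A small forced fluctuation prevents any near-optimal policy from lingering in a few states. Such a policy must therefore solve a constant fraction of the bandits.

Theorems 2 and 3 evaluate $\mathsf N$ at accuracies that differ by a factor $O(\log(H/\epsilon))$. In their common range, they match up to polylogarithmic factors whenever that change of accuracy changes $\mathsf N+H^3/\epsilon^2$ only polylogarithmically.

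## 6 Significance of the Bound

**Low Regret Gives the Cubic Rate.** A *$B$-scaled bandit* for $\mathfrak F$ has mean function $B\mu$, where $\mu$ is the mean function of a member of $\mathfrak F$ with outcomes in $[-1,1]$. Each pull adds fresh mean-zero noise in $[-1,1]$, whose law may depend on the arm.

**Theorem 4 (From Regret to Policies).** *Let $\eta>0$ and $T\ge1$. Suppose an algorithm has expected regret at most $H\eta T/16$ over $T$ rounds on every $H$-scaled bandit for $\mathfrak F$. Then*
$$\mathsf N(H,\eta)\le368\,HT\ln(72HT).$$
*In particular, suppose expected regret $(\sqrt{CT}+CB)\,\mathrm{polylog}(2TB)$ is achievable on $B$-scaled bandits for all $T,B\ge1$, with $C\ge1$. Then for $\epsilon\le1$,*
$$\mathsf{RL}(S,H,\epsilon)=\tilde O\big(SCH^3/\epsilon^2\big).$$

The bandit algorithm needs no variance adaptivity and no robustness to an adversary. Under (1), simulating one unit-noise pull of an arm with gap $\Delta$ takes about $H(1+\Delta/\eta)$ samples. The total cost is therefore controlled by the regret. Appendix D.3 gives the proof.

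Known regret bounds now translate directly. In the table, $d_E$ and $d_K$ bound the eluder dimension and the sup-norm metric entropy of the class of mean functions, up to factors polylogarithmic in the resolution.

| Structure at each state | Regret bound | RL sample complexity |
|---|---|---|
| $A$ unrelated actions | $\tilde O(\sqrt{AT}+AB)$ [LS20] | $\tilde O(SAH^3/\epsilon^2)$ |
| Eluder dimension $d_E$, entropy $d_K$ | $\tilde O(\sqrt{d_Ed_KT}+d_EB)$ [RV13] | $\tilde O(Sd_Ed_KH^3/\epsilon^2)$ |
| Linear in an unknown $b$ of $n$ features | previous row, $d_E=\tilde O(n)$, $d_K=O(b\log 2n)$ | $\tilde O(SbnH^3/\epsilon^2)$ |

The first row is the known minimax rate. No polynomial factor in the conclusion of Theorem 4 can therefore be improved in general.

**Easy Best-Arm Identification Does Not Give the Cubic Rate.** Any procedure that finds an $\eta$-optimal arm is a solver. If it uses $C/\eta^2$ pulls, Theorem 2 gives $\tilde O(SCH^4/\epsilon^2)$. The extra factor $H$ can be necessary.

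**Theorem 5 (A Quartic Structure).** *For every power of two $A\ge2^{18}$ there is a structure with contrast $1$ on $A+2\log_2A$ actions such that:*

*(a) For every member with outcomes in $[-1,1]$ and every $\zeta\in(0,1)$, a $\zeta$-optimal arm can be found with probability $2/3$ using $O(\zeta^{-2}\log A\log\log A)$ pulls.*

*(b) For $H\ge2$, $S\ge36\sqrt H$ and $\epsilon\le H/9000$,*
$$\mathsf{RL}(S,H,\epsilon)=\Omega\big(S\min\{A,H\}\,H^3/\epsilon^2\big).$$

Take $A\approx H$. Up to logarithms, best-arm identification in this structure is as easy as with two unrelated arms. Yet the RL complexities of the two structures differ by a factor $H$. Best-arm complexity therefore does not determine the cost of RL.

## 7 Related Literature and Conclusion

**Related Literature.** The comparison of RL with a bandit that knows $V^\star$, and the principle that an action needs to be measured only relative to its gap, come from [ZKB19]. The closest earlier reduction is that of [EMM02], which calls a best-arm routine inside value iteration. The reduction to online learning in [Che+20] gives a quartic horizon dependence in the tabular case. The one in [KRY24] uses slowly changing adversarial bandits and assumes ergodicity.

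The cubic rate is known for tabular MDPs [GMK13; Sid+18; Jin+24; ZC26] and linear MDPs [Kit+23], through analyses specific to those models. Horizon-free online upper bounds under eluder conditions [Wan+25] depend on the complexity of the whole transition model. The decision-estimation coefficient [Fos+21] gives upper and lower bounds for general model classes, separated by an estimation term. We know of no earlier result that determines the dependence on both $S$ and $H$ for general action structures.

Several of our tools are borrowed:

- The cuts combine the center-of-gravity method [BV04] with soft elimination as in weighted majority [LW94].
- The choice of states is a variant of EXP3 [Aue+02]. Reweighting violated constraints goes back to [Cla95; CHW12].
- Spreading effort at random over scales follows [Lev87].
- Condition (1) resembles the Bernstein condition [BM06]. Bandits whose noise shrinks near the optimum are studied in [LT24].
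- The $H^3/\epsilon^2$ term of Theorem 3 adapts the construction of [GMK13], and the $\mathsf N$ term ends with a standard direct-sum embedding.
- Theorem 5 adapts the familiar device of informative but suboptimal arms [RV18].

**Conclusion.** Within the ranges and logarithmic losses stated above, the minimax cost of an MDP with structured actions is that of one gap-variance bandit per state, plus $SH^3/\epsilon^2$. Three questions remain open. The first is whether the logarithmic loss in accuracy can be removed. The second is whether states with different structures can be charged the sum of their complexities. The third is whether an instance-dependent version holds.

## A Symbols

| Symbol | Meaning |
|---|---|
| $\mu,q$ | mean and second moment of a bandit payoff |
| $\alpha,\beta$ | mean and second moment of the scaled temporal difference $y$ |
| $k,\eta,\tau,\lambda_j,d_u,\kappa$ | parameters of TAILOR, set in (2) |
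| $\mathcal L,V^{\mathcal L},\underline V$ | list of pairs, its optimal value, a lower estimate of that value |
| $u,D$ | current error bound, states not yet certified to accuracy $u/2$ |
| $M,T$ | limits on cuts and rounds in one call to REFINE |

Appendices D.2 to D.4 do not use (2) and set their own parameters.

## B Standard Results

**Proposition 1 (Tabular Solver).** *Let $\epsilon\le1$, and let $\mathcal L$ contain an action for every state. There is a procedure TABULAR that uses $\tilde O(|\mathcal L|H^3/\epsilon^2)$ queries and returns $\underline V\in[0,H]^S$ and a policy $\pi$. With probability at least $1-e^{-\ell}$,*
$$V^{\mathcal L}-\epsilon/32\le\underline V\le V^{\mathcal L},\qquad V^\pi\ge V^{\mathcal L}-\epsilon/32.$$

*Proof.* For known rewards, [Jin+24, Theorem 1.1] computes $\epsilon'$-optimal values and an $\epsilon'$-optimal policy with $\tilde O(|\mathcal L|(H^3/\epsilon'^2+H^2))$ samples and time. Estimate every listed reward to accuracy $\epsilon/(256H)$, which changes all values by at most $\epsilon/256$. Apply that theorem with $\epsilon'=\epsilon/256$, subtract $\epsilon/128$ from the values, and clip them to $[0,H]$. ∎

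**Proposition 2 (Centers [LV07]).** *Under a log-concave density, every closed halfspace containing the mean has mass at least $1/e$. A one-dimensional log-concave density with unit variance is bounded by $1$.*

**Proposition 3 (Change of Measure [KCG16, Lemma 1]).** *Run an almost surely terminating adaptive algorithm on two models with mutually absolutely continuous arm laws $\nu_a$ and $\nu'_a$. Let $n_a$ count the pulls of $a$. For every event $E$ determined by the run,*
$$\sum_a\mathbb E_\nu[n_a]\,\mathrm{KL}(\nu_a\|\nu'_a)\ge\mathrm{kl}\big(\mathbb P_\nu(E),\mathbb P_{\nu'}(E)\big).$$

**Proposition 4 (Lower Tail).** *Let $X_t\in[0,1]$ be adapted, with conditional means $m_t$. With probability at least $1-e^{-\ell}$, we have $\sum_{t\le n}m_t\le2\sum_{t\le n}X_t+2\ell$ for all $n$.*

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t\le n}(m_t/2-X_t)$ is a supermartingale. Apply Ville's inequality. ∎

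## C Helper Lemmas

### C.1 Proofs of Lemmas 1 and 2

For every $f\in\mathbb R^S$, telescoping gives
$$\sum_sw^{\pi,\rho}_s\big(\gamma p(s,\pi(s))^\top f-f(s)\big)=-f(\rho).\tag{4}$$
Taking $f=V$ proves Lemma 1.

For Lemma 2, we have $R^2+2\gamma RV^\star(s')\le1+2\gamma H\le2H$. Therefore
$$v^\star(s)=\mathbb E(R+\gamma V^\star(s'))^2-V^\star(s)^2\le2H+\gamma p(s,\pi^\star(s))^\top(V^\star)^2-V^\star(s)^2.$$
Apply (4) with $f=(V^\star)^2$ and use $\sum_sw_s^{\pi^\star,\rho}=H$. ∎

### C.2 Many Cuts

**Lemma 4 (Many Cuts Exclude $K$).** *In a call to REFINE, let cut $i$ be made at the pair $(s_i,a_i)$ and center $V^{(i)}$. With probability at least $1-e^{-\ell}$, the following implication holds. If there are $M$ cuts and all satisfy $\mathrm{Adv}_{V^{(i)}}(s_i,a_i)\ge2\kappa$, then no $W^\circ\in K$ has $\mathrm{Adv}_{W^\circ}(s_i,a_i)\le0$ for all $i$.*

*Proof.* All integrals are with respect to the uniform probability measure on $K$.

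The function $\psi_i$ is nonnegative, and it is at least $1$ on a closed halfspace containing $V^{(i)}$. Each cut therefore multiplies $\int e^{-\Psi}$ by at most $1-\frac13(1-e^{-1})\le e^{-1/5}$. After $M$ cuts,
$$\int e^{-\Psi}\le e^{-M/5}.\tag{5}$$

Define the sampling error
$$\xi_i(W)=\gamma(\hat p_i-p(s_i,a_i))^\top(W-V^{(i)})/\kappa.$$
For fixed $W\in K$, the entries of $W-V^{(i)}$ lie in $[-2u,2u]$. Conditionally on the history before $\hat p_i$ is drawn, Hoeffding's lemma gives $\mathbb Ee^{10\xi_i(W)}\le e^{1/2}$. By Jensen's inequality,
$$\mathbb Ee^{\xi_i(W)_+}\le(1+e^{1/2})^{1/10}\le e^{1/10}.$$
Set $\xi_i=0$ for cuts that are never made. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\ell}$,
$$\int\exp\Big(\sum_{i\le M}\xi_i(W)_+\Big)\le e^{M/10+\ell}.\tag{6}$$

Suppose that (6) and the premise of the implication hold, and that such a $W^\circ$ exists. Let $\sigma=1/(1024H)$ and $K^\circ=W^\circ+\sigma(K-W^\circ)\subseteq K$. This set has measure $\sigma^S$. Every $W\in K^\circ$ satisfies $\mathrm{Adv}_W(s_i,a_i)\le4u\sigma=\kappa$, so
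$$\psi_i(W)=\Big(1+\frac{\mathrm{Adv}_W(s_i,a_i)-\mathrm{Adv}_{V^{(i)}}(s_i,a_i)}\kappa+\xi_i(W)\Big)_+\le\xi_i(W)_+.$$
The Cauchy–Schwarz inequality, (5) and (6) now give
$$\sigma^{2S}\le\int_{K^\circ}e^{-\Psi}\int_{K^\circ}e^{\Psi}\le e^{-M/10+\ell},$$
contradicting the choice of $M$. The bounds (5) and (6) concern all of $K$, so $W^\circ$ may depend on the samples. ∎

### C.3 Few Cuts

**Lemma 5 (Few Cuts Give an Upper Bound).** *Suppose $\underline V\le V^\star\le\underline V+2u$ in a call to REFINE. With probability at least $1-Se^{-\ell}$, if the call reaches step 3, then $V^\star\le U+u/4$.*

*Proof.* Let $X_t(s)=1/(2SP_t(s))$ if round $t$ probes $s$ and makes a cut, and let $X_t(s)=0$ otherwise. Then $X_t(s)\in[0,1]$, and its conditional mean is $h(s,V_t)/(2S)$.

A cut at $s$ multiplies the total weight by at most
$$1+2P_t(s)\big(e^{X_t(s)}-1\big)\le1+4P_t(s)X_t(s)=1+2/S.$$
Hence $\sum_tX_t(s)=\ln\omega_s\le\ln S+2M/S$. By Proposition 4 and $\ell\ge\ln S$, with the stated probability every state satisfies
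$$\sum_th(s,V_t)\le8(M+S\ell)\le\frac{c_0d_uT}{8k}.\tag{7}$$

Both $V_t$ and $V^\star$ lie in $[\underline V,\underline V+2u]$, so their temporal differences differ by at most $4u$. Thus, at $(s,\pi^\star(s))$,
$$36H^2\beta\le2v^\star(s)+32u^2.$$
Average Lemma 3(b) over $t$, using (7) and the fact that $\mathrm{Adv}_V$ is affine in $V$. This gives
$$\mathrm{Adv}_U(s,\pi^\star(s))\le\frac{\lambda_k}{6H}\big(2v^\star(s)+32u^2\big)+30Hd_u.$$
By Lemmas 1 and 2, for every $\rho$,
$$(V^\star-U)(\rho)\le\frac\epsilon{96}+\frac{\epsilon u^2}{12H}+\frac{30u}{256}\le\frac u{48}+\frac u{12}+\frac{30u}{256}\le\frac u4,$$
where we used $\epsilon\le\min\{1,2u\}$ and $u\le H$. ∎

## D Main Results

### D.1 Proof of Theorem 1

The failure events of Proposition 1 and Lemmas 3(a), 4 and 5 have total probability at most $e^{-\ell}$ times a polynomial in $S,H,1/\epsilon$ and $\ell$. This is at most $\delta$ when $c$ is large enough. We argue outside these events.

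We show by induction that phase $u$ starts with $V^\star\le V^{\mathcal L}+u$. This holds for $u=H$. Within a phase $V^{\mathcal L}$ only increases, and $\epsilon/32\le u/16$. Every call therefore starts with
$$V^{\mathcal L}-u/16\le\underline V\le V^{\mathcal L}\le V^\star\le\underline V+2u.$$

*Calls with $M$ cuts.* Let $\mathcal L'$ be the list after the call. The vector $V^{\mathcal L'}$ has nonpositive advantage at every listed pair, so it lies outside $K$ by Lemmas 3(a) and 4. It satisfies the box constraint, so it must violate the average constraint. Consequently the call raises the average of $V^{\mathcal L}$ over $D$ by more than $u/16$. This can happen at most $15$ times for the same $D$.

*Calls that reach step 3.* Since $U\in K$, Markov's inequality shows that at most half of $D$ is kept. By Lemma 5, each removed state satisfies
$$V^\star(s)\le U(s)+u/4\le\underline V(s)+u/2\le V^{\mathcal L}(s)+u/2.$$

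After at most $\lfloor\log_2S\rfloor+1$ calls of the second kind, $D$ is empty. This happens within the allowed number of calls and completes the induction.

After the last phase, $V^\star\le V^{\mathcal L}+\epsilon/2$. Proposition 1 shows that the returned policy is $\epsilon$-optimal. ∎

### D.2 Proof of Theorem 3

Fix an algorithm as in the definition of $\mathsf{RL}$, with worst-case expected cost $Q<\infty$. We prove the two terms separately.

#### The bandit term

Let $\eta=640\epsilon/H^2$, so that $\eta H\le1/14$, and let $m=\lceil\sqrt H\rceil$. If there is no $(H,\eta)$-instance, then $\mathsf N=0$ and there is nothing to prove.

*Construction.* Given a payoff $X$ from an instance, round $X-\eta$ without bias to a neighboring multiple of $1/m$. Then add an independent uniform element of $\{\pm1/m\}$, and call the result $Z$. It takes finitely many values, and
$$|Z|\le3,\qquad\mathbb E_aZ=\mu(a)-\eta\le7\eta,\qquad\mathbb E_a|Z|\ge1/m.$$
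A best arm has $\mathbb EZ\ge\eta$ and $\mathbb EZ^2\le q+5/(4m^2)\le8/H$.

Let $J=\lfloor(S-6m)/(2m+1)\rfloor$. The *fortune* $x$ ranges over the multiples of $1/m$ in $[-4,4]$.

- The *interior* states are the pairs $(x,i)$ with $|x|\le1$ and $i\in\{1,\dots,J\}$. Each holds an $(H,\eta)$-instance. Action $a$ draws $Z$ from that instance and moves to fortune $x+Z$, with a fresh uniform index if the new fortune is interior.
- Each of the $6m$ other fortunes is a single absorbing state.
- The reward at fortune $x$ is $(x+4)/8$.

Any remaining states are isolated and absorbing. By closure under post-processing, this is an $\mathfrak F$-MDP. It has $n_I=J(2m+1)\ge S/2$ interior states.

Let $\rho$ start at fortune $0$ with a uniform index. For a policy $\pi$, let $b_s$ be the mean of $Z$ at an interior state $s$ under $\pi(s)$, and let $b_s=0$ elsewhere. Call an interior state *solved* if $b_s\ge0$. This is exactly the solver's goal $\mu(\pi(s))\ge\eta$.

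Lemma 1, applied to $V_0=H(x+4)/8$, gives
$$V^\pi(\rho)=V_0(\rho)+\frac{\gamma H}8\,\Gamma(\pi),\qquad\Gamma(\pi)=\sum_sw_s^{\pi,\rho}b_s.$$

*Near-optimal policies have large $\Gamma$.* Under the policy that always plays a best arm, each step raises $\mathbb Ex_t^2$ by at most $14\eta+8/H\le9/H$. Absorption by time $t$ therefore has probability at most $9t/H$. Since $\gamma^t\ge1-t/H$, the discounted time spent in the interior is at least
$$\sum_{t\ge0}(1-10t/H)_+\ge H/20.$$
This policy has $\Gamma\ge H\eta/20$. As $\gamma\ge\frac12$, every $\epsilon$-optimal $\pi$ satisfies
$$\Gamma(\pi)\ge\frac{H\eta}{20}-\frac{16\epsilon}H=\frac{H\eta}{40}.\tag{8}$$

*They visit no interior state too often.* Fix such a $\pi$ and write $w=w^{\pi,\rho}$. Since $\Gamma(\pi)\ge0$,
$$\sum_sw_s|b_s|\le2\sum_sw_s(b_s)_+\le14\eta H\le1.$$
For an interior fortune $z$, let $f(x)=|x-z|\in[0,5]$. The expected one-step increase of $f$ is at least $1/m$ at fortune $z$. At every other state $s$ it is at least $-|b_s|$. Summation by parts gives
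$$\sum_t\gamma^t\,\mathbb E[f(x_{t+1})-f(x_t)]\le5.$$
Hence $\sum_iw_{(z,i)}\le6m$. The index is uniform, so $w_s\le6m/J$ at every interior state.

*They solve many states.* Each solved state contributes at most $42m\eta/J$ to $\Gamma(\pi)$, and the other states contribute nothing positive. Using (8), $H\ge m^2/4$ and $n_I\le3Jm$, the number of solved states is at least
$$\frac{JH}{1680m}\ge\frac{n_I}{20160}.\tag{9}$$

*Extracting a solver.* Fix a finitely supported prior on instances. Given an unknown instance drawn from it, place that instance at a uniformly random interior state $I$. Fill the other interior states with independent draws from the prior, which can be simulated without pulls. Run the RL algorithm and output $\pi(I)$.

The state $I$ is independent of the resulting MDP and of the run. By (9), the output is correct with probability at least $\frac23\cdot\frac1{20160}\ge2c_0$. The expected number of real pulls is at most $Q/n_I\le2Q/S$. Abort if more than $n=\lfloor2Q/(c_0S)\rfloor$ pulls are requested. By Markov's inequality, the success probability remains at least $c_0$.

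There are finitely many deterministic strategies that make at most $n$ pulls and observe only $Z$. By the minimax theorem, every finite set of instances admits a mixture of these strategies that succeeds with probability at least $c_0$ on each instance. By compactness of the simplex of mixtures, one mixture works for all instances. Thus
$$\mathsf N(H,\eta)\le\frac{2Q}{c_0S}.$$

#### The cubic term

Choose a member of $\mathfrak F$ and an event whose probability varies by at least $\chi$ across actions. An affine function $f$ of its indicator then satisfies $|f|\le2/\chi$, with $\varphi(a)=\mathbb E_af$ having maximum $1$ and minimum $-1$.

Let $\iota=10\epsilon/H\le\chi/2$. Make one state absorbing with reward $0$. Give each other state $s$ reward $1$ and a sign $\sigma_s$. On outcome $o$, state $s$ moves to the absorbing state with probability $(1+\sigma_s\iota f(o))/(2H)$, and otherwise stays. This is an $\mathfrak F$-MDP.

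Always playing $a$ at $s$ has value
$$\frac H{1+\gamma(1+\sigma_s\iota\varphi(a))/2}.$$
If $\sigma_s\varphi(a)\ge0$, this is below the optimum by at least $H\iota/9>\epsilon$. An $\epsilon$-optimal policy therefore reveals every sign.

Flipping $\sigma_s$ changes the absorption probability by at most $\iota/H$, within the interval $[\frac1{4H},\frac3{4H}]$. The KL divergence per query is thus at most $7\iota^2/H$. Since $\mathrm{kl}(\frac23,\frac13)\ge\frac15$, Proposition 3 forces at least $H/(35\iota^2)$ expected queries at each of the $S-1$ states. Hence
$$Q\ge\frac{(S-1)H^3}{3500\,\epsilon^2}.$$
Averaging the two lower bounds on $Q$ proves the theorem. ∎

### D.3 Proof of Theorem 4

Fix an $(H,\eta)$-instance with gaps $\Delta(a)=\max_{a'}\mu(a')-\mu(a)$. By (1),
$$Hq(a)\le6+\Delta(a)/\eta.$$
Let $L=\ln(72HT)$. We run the bandit algorithm for $T$ rounds and output a uniformly random one of its plays.

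*Simulating a round.* When the algorithm plays $a$:

1. Draw $\lceil LH\rceil$ payoffs, with empirical second moment $\hat q$, and set $\bar q=2\hat q+2/H$.
2. Draw $\lceil3LH^2\bar q\rceil$ fresh payoffs and report $H$ times their average.

The report equals $H\mu(a)+\zeta$, where $\mathbb E\zeta=0$ and $|\zeta|\le2H$. By Proposition 4, $q(a)\le\bar q$ except with probability $e^{-L}$. Bernstein's inequality then gives $\Pr(|\zeta|>1)\le3e^{-L}$ overall. The expected number of pulls in the round is at most
$$LH\big(9+6Hq(a)\big)\le LH\big(45+6\Delta(a)/\eta\big).\tag{10}$$

*Coupling to bounded noise.* Let $\zeta_0=\zeta\,\mathbf 1\{|\zeta|\le1\}$ and $b=\mathbb E\zeta_0$, so that $|b|\le6He^{-L}$. Using an independent coin, let $\zeta'=-\mathrm{sign}(b)$ with probability $|b|/(1+|b|)$, and $\zeta'=\zeta_0$ otherwise. Then $\mathbb E\zeta'=0$, $|\zeta'|\le1$, and
$$\Pr(\zeta'\ne\zeta)\le9He^{-L}=\frac1{8T}.$$
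The real run therefore agrees, except with probability $1/8$, with an ideal run that uses the noise $\zeta'$.

*Analysis of the ideal run.* This is a run on an $H$-scaled bandit, so $\mathbb E\sum_t\Delta(a_t)\le\eta T/16$. The output has $\Delta\le\eta$, and hence $\mu\ge\eta$, except with probability $1/16$.

By (10), the expected total number of pulls is at most $46LHT$. It exceeds $368LHT$ with probability at most $1/8$. If we abort at that limit, the real run succeeds with probability at least $11/16\ge c_0$. This proves the first claim.

For the second claim, take $\eta$ from (2), so that $H\eta=\epsilon/(256kH)$. Since $\epsilon\le1$, some $T=\tilde O(CH^2/\epsilon^2)$ meets the regret condition. Apply Theorem 2. ∎

### D.4 Proof of Theorem 5

Let $b=\log_2A$. The actions are *base arms* $i\in\{0,1\}^b$ and *code arms* $(j,z)\in\{1,\dots,b\}\times\{0,1\}$. A member of $\mathfrak F$ is specified by a base arm $i^\star$ and three arbitrary distributions $P_0,P_1,P_2$ on a common space:

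- Arm $i^\star$ has law $P_1$, and the other base arms have law $P_0$.
- Code arm $(j,z)$ has law $\frac12(P_2+P_1)$ if $i^\star_j=z$, and law $\frac12(P_2+P_0)$ otherwise.

This class is closed under post-processing and has contrast $1$.

*(a)* Estimate all code arms to accuracy $\zeta/16$, and decode bit $j$ by comparing $(j,0)$ with $(j,1)$. If the mean of $P_1$ exceeds that of $P_0$ by at least $\zeta/2$, this recovers $i^\star$. Otherwise, every base arm other than $i^\star$ is within $\zeta/2$ of the best base arm.

In both cases, a $\zeta/2$-optimal arm lies among the decoded arm, one other base arm and the code arms. Estimate these arms to the same accuracy and return the empirical best. By Hoeffding's inequality, $O(\zeta^{-2}b\log b)$ pulls suffice.

*(b)* Let $\eta=640\epsilon/H^2\le1/(14H)$. On $\{-1,0,1\}$, take
$$P_0(\pm1)=\frac1{2H},\qquad P_1(\pm1)=\frac1{2H}\pm\eta,\qquad P_2(-1)=\frac34,\quad P_2(1)=\frac14.$$
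Base arms have $q=1/H$ and mean $0$ or $2\eta$. Code arms have $q\le1$ and mean at most $\eta-\frac14$. Thus (1) holds, and $i^\star$ is the only arm with mean at least $\eta$.

Consider the reference model in which $P_1$ is replaced by $P_0$. Bound KL divergence by $\chi^2$ divergence. The divergence from the reference to the instance $i^\star$ is at most $8H\eta^2$ at arm $i^\star$, at most $4\eta^2$ at each code arm, and zero elsewhere.

For a solver with $n$ pulls, the left side of Proposition 3, averaged over $i^\star$, is therefore at most $8n\eta^2\max\{H/A,1\}$. Under the reference, the probability of outputting $i^\star$, averaged over $i^\star$, is at most $1/A\le c_0/2$. Pinsker's and Jensen's inequalities give
$$\frac{c_0}2\le\sqrt{4n\eta^2\max\{H/A,1\}}.$$
Hence $\mathsf N(H,\eta)\ge c_0^2\min\{A/H,1\}/(16\eta^2)$. Theorem 3 completes the proof. ∎

## E Efficient Implementation

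Centers require no queries, and the mean of the density is always a center. Exact means are not needed. By Proposition 2, any point of $K$ within distance $0.03$ of the mean, in the norm that makes the density isotropic, is a center, because $1/e-0.03>1/3$.

The body $K$ contains a cube of side $u/8$ and lies in a cube of side $2u$. The function $\Psi$ is explicit, convex and polynomially bounded on $K$. Such a point can therefore be found in randomized polynomial time by averaging approximate samples from the density [LV07; BV04], with failure probability absorbed into $\delta$.

Apart from polynomially many runs of the solver, TAILOR then takes time polynomial in $S$, $H$, $1/\epsilon$, $\mathsf N$ and $\log(1/\delta)$. It never enumerates the action set.
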